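\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\slin}{\tilde{\sigma}_{\rm lin}}

\begin{document}
\title{Estimating entropy production under partial observation\\ by short-time currents with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The short-time thermodynamic uncertainty relation (TUR) gives the exact entropy production rate of an overdamped Langevin system when all the variables are observed, but it can give nothing when some are hidden. Here we extend the relation to currents whose coefficients depend on the observed past. We feed the observed trajectory into a contracting dynamical system, such as a leaky recurrent network, which serves as a memory. We prove that the TUR estimate minus the phase-space contraction rate of the memory is a lower bound on the partial entropy production rate of the observed subsystem. This holds in steady states of finite Markov jump processes and of overdamped Langevin coordinates coupled to an arbitrary hidden environment, and the bound can be positive for a time-reversible signal. We then prove an optimality theorem for the Langevin case. If the observed diffusion matrix is constant, and the correlation function and its first two derivatives are integrable, the supremum over linear memories equals the least partial entropy production rate among all such models, linear or not, with the same correlation function. If the signal is also Gaussian, no bound on this rate based on the observed trajectory can be better. For a scalar signal we obtain a necessary and sufficient condition for the optimal bound to be positive.
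\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics measures the distance of a small system from equilibrium by its entropy production rate $\sigma$ \cite{Seifert2012}. The thermodynamic uncertainty relation (TUR) \cite{Barato2015,Gingrich2016} bounds this rate by the mean and the variance of a current $j_d$ averaged over a time $\tau$:
\begin{equation}
\sigma\geq\frac{2\av{j_d}^2}{\tau\Var(j_d)}. \label{eq:TUR}
\end{equation}
Maximization over the coefficient $d$ turns the relation into an estimator \cite{Li2019,Manikandan2020,Vu2020}. Otsubo, Ito, Dechant and Sagawa \cite{Otsubo2020} proved that the estimator is exact for overdamped Langevin dynamics as $\tau\to0$, and performed the maximization by machine learning. They also found a hierarchy: the short-time currents of a subsystem $X$ bound its partial entropy production rate $\sigma_X\leq\sigma$.

To reach $\sigma_X$, however, $d$ must in general depend on all the variables. In an experiment one typically follows a probe $x$ and sees nothing of its environment. If $x$ is a single confined coordinate, every current with a coefficient $d(x)$ has zero mean. The past of $x$ carries information on the environment, but it cannot simply be inserted into $d$, because Eq.~(\ref{eq:TUR}) then fails even in equilibrium.

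Several other approaches to hidden variables are known. The irreversibility of the observed trajectory bounds $\sigma$ \cite{Roldan2010,Martinez2019}, and can be evaluated with recurrent or autoregressive models \cite{Kim2020,Sagawa2026}. It vanishes for every scalar Gaussian signal \cite{Lucente2022}. For jump processes one can minimize the dissipation over hidden networks that fit selected statistics \cite{Skinner2021,Ehrich2021}. The Harada--Sasa equality \cite{Harada2005} and the variance sum rule \cite{DiTerlizzi2024} require responses or forces. The spectral bounds of Refs.~\cite{Dechant2023a,Dechant2023b} use positions only, but involve the range of the observable. Closest to our setting is the bound of Di Terlizzi \cite{DiTerlizzi2025}, improved by Baiesi and Di Terlizzi \cite{Baiesi2026}, which estimates $\sigma_X$ from the initial curvature of the correlation function and the observed density. These results do not determine how much of $\sigma_X$ the fluctuations of a probe can certify.

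In this paper, we let the coefficient depend on a memory $z$, which is computed from the recorded trajectory by solving $\dot z=g(z,x)$. Our first result is that, for every contracting memory,
\begin{equation}
\sigma_X\geq\frac{2\av{j_d}^2}{\tau\Var(j_d)}-\kappa,\qquad \kappa:=-\av{\nabla_z\cdot g}, \label{eq:main}
\end{equation}
in steady states and in the short-time limit. The right-hand side involves only the observed trajectory, so that both $g$ and $d$ can be learned. We prove Eq.~(\ref{eq:main}) for Markov jump processes and for nonlinear Langevin dynamics with multiplicative noise. The idea comes from information thermodynamics, where attaching a sensor raises the partial entropy production of a system by the information flow \cite{Allahverdyan2009,Horowitz2014,Hartich2014,Sandberg2014}. That flow depends on the hidden variables. We show that it is bounded by the contraction rate, a quantity familiar from deterministic dynamics \cite{Ruelle1996}, which is known because we design the memory.

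Our second result is that Eq.~(\ref{eq:main}) extracts everything that the correlation function says about the least possible $\sigma_X$. We assume a constant observed diffusion matrix and integrable correlations. The supremum of the right-hand side over linear memories and linear coefficients then equals the minimum of $\sigma_X$ over all the environments that reproduce the correlation function. The bound of Ref.~\cite{Baiesi2026} is recovered in the limit of an infinitely fast memory, and we give an example in which that bound is trivial while a slower memory detects dissipation.

Section~\ref{sec:theory} derives the TUR with memory. Section~\ref{sec:estimators} constructs the estimators and proves their optimality. Section~\ref{sec:examples} treats solvable models, and Sec.~\ref{sec:conclusions} concludes. Appendices~\ref{app:info} to \ref{app:gauss} supply the details of the proofs.

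\section{Thermodynamic uncertainty relation with memory}
\label{sec:theory}

We first bound the information that a memory can hold, and then apply the bound to Markov jump processes and to Langevin dynamics. The state $s_t$ ($t\in\R$) of the total system is a stationary Markov process with c\`adl\`ag paths in a Polish space. Only $x_t=x(s_t)\in\R^m$ is observed. Brackets denote steady-state averages, and $k_B=1$.

\subsection{Memory and its contraction rate}

A \emph{memory} is a variable $z\in\R^n$ obeying
\begin{equation}
\dot z_t=g(z_t,x_t). \label{eq:memory}
\end{equation}
We always assume that $g$ is continuous and is $C^1$ in $z$, that $\av{|g(0,x)|^2}<\infty$, that $\nabla_zg$ is bounded, and that $v^\T(\nabla_zg)v\leq-c|v|^2$ for all $v$ and some $c>0$. An example is the recurrent network $g=-\gamma z+\tanh(Wz+W'x)$ with $\|W\|<\gamma$. By contraction, Eq.~(\ref{eq:memory}) has a unique stationary solution. It is a function of the past of $x$, and is square integrable since $|z_0|\leq\int_0^\infty e^{-ct}|g(0,x_{-t})|dt$. Its contraction rate $\kappa$ is defined in Eq.~(\ref{eq:main}). We allow $n=0$, with $\kappa=0$.

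\begin{lemma}\label{lem:info}
Let $\omega$ be the path of $s$ on $[0,\tau]$. The conditional mutual information satisfies
\begin{equation}
I(z_\tau;\omega\,|\,s_\tau)\leq\kappa\tau. \label{eq:info}
\end{equation}
Let $z'$ be drawn from the conditional law of $z_\tau$ given $s_\tau$, independently of $\omega$ given $s_\tau$. Then, whenever the left-hand side is finite,
\begin{equation}
\av{F(\omega,z_\tau)}\leq\kappa\tau+\ln\av{e^{F(\omega,z')}}. \label{eq:DV}
\end{equation}
\end{lemma}

The reason is that, for a given path $\omega$, the flow lowers the entropy of $z$ by $\kappa\tau$ on average, whereas the entropy of $z_t$ given $s_t$ is constant. These entropies can be infinite, and the proof is completed by a regularization in Appendix~\ref{app:info}.

\subsection{Markov jump processes}

Consider an irreducible process on a finite set, with rates $r(s,s')$ and stationary distribution $P(s)$, in which every transition has a reverse. Let $\mathcal X$ be the set of transitions $(s,s')$ with $x(s)\neq x(s')$. The partial entropy production rate is
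\begin{equation}
\sigma_X=\sum_{(s,s')\in\mathcal X}P(s)r(s,s')\ln\frac{P(s)r(s,s')}{P(s')r(s',s)}\leq\sigma .
\end{equation}
An observed jump $x\to x'$ contributes $d(x,x',z)=-d(x',x,z)$ to the integrated current, where $d$ is bounded and continuous. Let $q_s$ be the law of $z_t$ given $s_t=s$, and put $\mu_{ss'}:=P(s)r(s,s')q_s$. As $\tau\to0$,
\begin{equation}
\av{j_d}=\sum_{(s,s')\in\mathcal X}\int d\big(x(s),x(s'),z\big)\,\mu_{ss'}(dz),\qquad
\tau\Var(j_d)=\sum_{(s,s')\in\mathcal X}\int d\big(x(s),x(s'),z\big)^2\,\mu_{ss'}(dz).
\end{equation}

\begin{theorem}\label{thm:jump}
For these jump processes, Eq.~(\ref{eq:main}) holds for every memory and every such current with nonzero variance.
\end{theorem}

\begin{proof}
Choose bounded Lipschitz functions $f_{ss'}(z)$ with $f_{ss}=0$, and apply Eq.~(\ref{eq:DV}) to $F=f_{s_0s_\tau}(z)$. Here $z$ is bounded, so that $z_\tau-z_0=O(\tau)$. The first order in $\tau$ gives
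\begin{equation}
\sum_{s\neq s'}P(s)r(s,s')\left[\int f_{ss'}\,dq_s-\int\left(e^{f_{ss'}}-1\right)dq_{s'}\right]\leq\kappa .
\end{equation}
The supremum of the square bracket is the relative entropy $\KL(q_s\|q_{s'})\geq0$. We drop the hidden transitions and add $\sigma_X$. Writing the measures as densities with respect to a common dominating measure, we obtain
\begin{equation}
\sigma_X+\kappa\geq\sum_{\mathcal X,\,s<s'}\int(\mu_{ss'}-\mu_{s's})\ln\frac{\mu_{ss'}}{\mu_{s's}}
\geq2\sum_{\mathcal X,\,s<s'}\int\frac{(\mu_{ss'}-\mu_{s's})^2}{\mu_{ss'}+\mu_{s's}}
\geq\frac{2\av{j_d}^2}{\tau\Var(j_d)} .
\end{equation}
The last two steps are those of Ref.~\cite{Otsubo2020}: the inequality $(a-b)\ln(a/b)\geq2(a-b)^2/(a+b)$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Langevin dynamics}

We specify only the motion of the observed coordinates. By a \emph{Langevin model} we mean a stationary Markov process for which there are square-integrable functions $x(s)$, $b(s)$ and $b^\dagger(s)$ such that
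\begin{equation}
M_t=x_t-x_0-\int_0^tb(s_r)dr,\qquad M^\dagger_t=x_{-t}-x_0-\int_0^tb^\dagger(s_{-r})dr\qquad(t\geq0) \label{eq:model}
\end{equation}
are continuous martingales of the forward and the time-reversed process, respectively, with quadratic variations $2\int_0^tB(s_{\pm r})dr$. The matrix $B(s)$ is bounded and positive definite. The mean local velocity of $x$ and the partial entropy production rate are
\begin{equation}
\nu=\tfrac12(b-b^\dagger),\qquad\sigma_X=\av{\nu^\T B^{-1}\nu}. \label{eq:sigmaX}
\end{equation}

For example, let $s=(x,y)$ obey an overdamped Langevin equation with drift $A$, diffusion matrix $\mathsf B$ and stationary density $P$. Under the usual regularity conditions \cite{Haussmann1986}, $b$ and $b^\dagger$ are the $x$ components of $A$ and of $-A+2\nabla\cdot(\mathsf BP)/P$, and $B$ is the $xx$ block of $\mathsf B$. Then Eq.~(\ref{eq:sigmaX}) is the partial entropy production rate of Refs.~\cite{Otsubo2020,Baiesi2026}, and $\sigma_X\leq\sigma$. Our definition also allows an environment that jumps, has inertia, or has infinitely many variables.

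Let $d(x,z)\in\R^m$ be $C^1$ with bounded derivatives, and let $\tau j_d=d\circ dx$ be the Stratonovich increment. Since Eq.~(\ref{eq:memory}) has no noise term, the short-time mean and variance take the same form as without memory:
\begin{equation}
\av{j_d}=\av{d\cdot b+\tr(B\nabla_xd)},\qquad\tau\Var(j_d)=2\av{d^\T Bd}. \label{eq:moments}
\end{equation}
We adopt these expressions as definitions. They are the mean growth rates of the integrated current and of its quadratic variation, and are therefore determined by the observed trajectory.

\begin{theorem}\label{thm:langevin}
For every Langevin model, every memory and every such $d$,
\begin{equation}
\sigma_X\geq\tilde\sigma[g,d]:=2\av{j_d}-\frac\tau2\Var(j_d)-\kappa . \label{eq:objective}
\end{equation}
Optimizing the overall scale of $d$ gives Eq.~(\ref{eq:main}).
\end{theorem}

\begin{proof}
Write $d_0=d(x_0,z_0)=\bar d+a$, where $\bar d:=\av{d_0|s_0}$ and $a=a(s_0,z_0)$. The Stratonovich rule and stationarity give (see Appendix~\ref{app:info})
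\begin{equation}
2\tau\av{j_d}=\av{d_0\cdot(x_\tau-x_{-\tau})}+o(\tau). \label{eq:symmetric}
\end{equation}
We have $\av{d_0\cdot M_\tau}=0$, because $d_0$ depends only on the past, and $\av{\bar d\cdot M_\tau^\dagger}=0$, because $\bar d$ depends only on $s_0$. Substitution of Eq.~(\ref{eq:model}) thus yields
\begin{equation}
2\tau\av{j_d}=2\tau\av{\bar d\cdot\nu}-\av{a\cdot M^\dagger_\tau}+o(\tau).
\end{equation}
We apply Lemma~\ref{lem:info} on the interval $[-\tau,0]$ to
\begin{equation}
F=-a(s_0,z)\cdot M^\dagger_\tau-\int_0^\tau a(s_0,z)^\T B(s_{-r})\,a(s_0,z)\,dr .
\end{equation}
Given $s_0$, the variable $z'$ is independent of the backward path. Hence $e^{F(\omega,z')}$ is an exponential martingale evaluated at time $\tau$, and its mean is one. It follows that $-\av{a\cdot M_\tau^\dagger}\leq\tau\kappa+\tau\av{a^\T Ba}+o(\tau)$. Using also $2\bar d\cdot\nu\leq\nu^\T B^{-1}\nu+\bar d^\T B\bar d$, we find
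\begin{equation}
2\av{j_d}\leq\sigma_X+\kappa+\av{\bar d^\T B\bar d}+\av{a^\T Ba}=\sigma_X+\kappa+\av{d^\T Bd},
\end{equation}
where the equality follows from $\av{a|s_0}=0$.
\end{proof}

\section{Estimators of partial entropy production rate}
\label{sec:estimators}

We now regard the bound as an objective function of $g$ and $d$. After a remark on sampled data, we evaluate it for linear memories and determine its supremum.

\subsection{General idea and sampled data}

The gradient ascent of Ref.~\cite{Otsubo2020} can be applied to $\tilde\sigma[g,d]$, with parameters in both $g$ and $d$. Every admissible choice of the parameters gives a valid bound, so that validity does not depend on finding the global maximum.

There is also a version for an arbitrary sampling interval $\Delta t$, which bounds the total rate and needs no reconstruction of missed transitions. Suppose that all the variables are even under time reversal, so that $\sigma\Delta t$ is the relative entropy between a path of length $\Delta t$ and its reverse. Label the samples by integers, and let $z_k=\Psi(z_{k-1},x_k)$. Assume that the maps $\Psi(\cdot,x)$ are uniformly contracting $C^1$ diffeomorphisms of $\R^n$, that $\ln|\det\nabla_z\Psi|$ is bounded, and that $\av{|\Psi(0,x)|^2}<\infty$. Then, for every bounded $F$,
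\begin{equation}
\sigma\Delta t\geq\av{F(x_0,x_1,z_0)}-\ln\av{e^{F(x_1,x_0,z_{-1})}}+\av{\ln|\det\nabla_z\Psi(z_0,x_1)|}. \label{eq:sampled}
\end{equation}
Indeed, by the Markov property, stationarity and the chain rule, the relative entropy between the laws of $(s_0,s_1,z_0)$ and $(s_1,s_0,z_{-1})$ is the sum of two terms. The first is the relative entropy between the laws of $(s_0,s_1)$ and $(s_1,s_0)$, which is at most $\sigma\Delta t$. The second is $I(z_0;s_0|s_1)=I(z_1;s_0|s_1)$, which is at most $-\av{\ln|\det\nabla_z\Psi|}$ by Appendix~\ref{app:info}. The variational inequality for the relative entropy gives Eq.~(\ref{eq:sampled}).

\subsection{Linear memories}
\label{sec:linear}

In the rest of this section, we consider Langevin models with constant $B$. The forces and the environment remain arbitrary. We choose coordinates in which $\av x=0$ and $B=I$, which does not change $\sigma_X$. Let $C(t):=\av{x_tx_0^\T}$ for $t\geq0$.

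Let $T_t$ be the transition semigroup on square-integrable functions of $s$, with generator $L$. Equation~(\ref{eq:model}) implies $Lx=b$ and $L^\dagger x=b^\dagger$. Therefore $C$ is twice continuously differentiable on $[0,\infty)$, $C'(0)+C'(0)^\T=-2I$, and
\begin{equation}
K(t):=\begin{pmatrix}C(t)&C'(t)\\ C'(t)&C''(t)\end{pmatrix}=\av{f(s_t)h(s_0)^\T},\qquad f:=\begin{pmatrix}x\\ b\end{pmatrix},\quad h:=\begin{pmatrix}x\\ b^\dagger\end{pmatrix}. \label{eq:K}
\end{equation}
We define $\slin$ as the supremum of $\tilde\sigma[g,d]$ over memories of any finite dimension, with $g$ and $d$ linear in $(x,z)$. By Eqs.~(\ref{eq:moments}) and (\ref{eq:K}), it depends on the model only through $C$.

For an $n\times n$ matrix $\Gamma$ and $E=(E_1,E_2)$ with $n\times m$ blocks, we put
\begin{equation}
Q(\Gamma,E):=-\int_0^\infty\left(E^\T e^{-\Gamma t}E\right):K(t)\,dt,\qquad Y:Y':=\sum_{i,j}Y_{ij}Y'_{ij}.
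\end{equation}

\begin{lemma}\label{lem:identity}
Suppose that $\Gamma+\Gamma^\T=2E_2E_2^\T+2\delta I$ is positive definite, with $\delta\geq0$. Take $g=-\Gamma z+(\Gamma E_2+E_1)x$ and $d=-E_2^\T w$, where $w:=z-E_2x$. Then
\begin{equation}
\tilde\sigma[g,d]=Q(\Gamma,E)+\delta\left(\av{|w|^2}-n\right). \label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
We have $w_0=\int_0^\infty e^{-\Gamma t}(\Gamma E_2+E_1)x_{-t}dt-E_2x_0$ and $\av{x_{-t}|s_0}=T_t^\dagger x$. Integration by parts gives
\begin{equation}
\av{w_0|s_0}=\int_0^\infty e^{-\Gamma t}E\,T_t^\dagger h\,dt. \label{eq:wbar}
\end{equation}
Hence $Q=-\av{f\cdot E^\T w}=\av{d\cdot b}-\av{x\cdot E_1^\T w}$. Put $\alpha:=\tr E_2^\T E_2$, so that $\av{j_d}=\av{d\cdot b}+\alpha$ and $\kappa=\alpha+n\delta$. Since $dw=(-\Gamma w+E_1x)dt-E_2dx$, It\^o's formula and the stationarity of $|w|^2$ give
\begin{equation}
\av{|d|^2}+\delta\av{|w|^2}=\av{x\cdot E_1^\T w}+\av{d\cdot b}+\alpha .
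\end{equation}
Inserting these relations into $\tilde\sigma=2\av{j_d}-\av{|d|^2}-\kappa$ proves the claim.
\end{proof}

Two special cases are explicit. For $m=n=1$, take $\Gamma=E_2^2=\gamma$ and maximize over $E_1$. With $\hat C$ the Laplace transform of $C$ and $C_0:=C(0)$, we obtain for every $\gamma>0$
\begin{equation}
\sigma_X\geq\gamma\left[\frac1{\zeta(\gamma)}-1\right],\qquad\zeta(p):=\frac{\hat C(p)}{C_0\,[C_0-p\hat C(p)]}. \label{eq:onepole}
\end{equation}
The memory here is an exponential moving average of $x$.

For general $m$, take $\Gamma=\gamma I$, $E_2=\sqrt\gamma I$ and $E_1=0$, and let $\gamma\to\infty$. Then $Q\to-\tr C''(0)$, and $\av{d|s}\to-b^\dagger$ in mean square by Eq.~(\ref{eq:wbar}). Now add to $d$ a $C^1$ function $u(x)$ with bounded derivatives. Equations~(\ref{eq:moments}) and (\ref{eq:symmetric}) give $\av{j_u}=\av{u\cdot b+\nabla\cdot u}=\av{u\cdot\nu}$, so that the change of $\tilde\sigma$ tends to $-2\av{\nabla\cdot u}-\av{|u|^2}$. Thus
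\begin{equation}
\sigma_X\geq\sup_{g,d}\tilde\sigma[g,d]\geq-\tr C''(0)+\sup_u\av{-2\nabla\cdot u-|u|^2}. \label{eq:fast}
\end{equation}
The last supremum is the Fisher information of the density of $x$. The right-hand side is the bound of Ref.~\cite{Baiesi2026}.

\subsection{Optimality of the estimator}

\begin{theorem}\label{thm:optimal}
Let $C$ be the correlation function of a Langevin model with $B=I$, and suppose that $C$, $C'$ and $C''$ are integrable on $[0,\infty)$. Then
\begin{equation}
\slin=\min\left\{\sigma_X:\ \text{Langevin models with $B=I$ and correlation function $C$}\right\}. \label{eq:duality}
\end{equation}
The minimum is attained by a Gaussian model, possibly with infinitely many hidden variables. If $C$ comes from a linear Langevin equation with $N$ variables, the minimum is attained by a linear Langevin equation with at most $N$ variables, whose hidden noise may be degenerate.
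\end{theorem}

Hence no generally valid bound on $\sigma_X$ in terms of $C$ exceeds $\slin$. If $x$ is Gaussian, the minimizing model reproduces the whole law of the observed trajectory, and the same conclusion holds for bounds in terms of any statistics of $x$.

Theorem~\ref{thm:langevin} gives $\slin\leq\sigma_X<\infty$ for every model in Eq.~(\ref{eq:duality}). We must construct a model with $\sigma_X\leq\slin$. The tools are classical: an oscillator bath \cite{Zwanzig1973}, the duality of bounded analytic functions used in interpolation theory \cite{Sarason1967}, and the state-space construction of stochastic realization theory \cite{Lindquist2015}. Lemma~\ref{lem:identity} connects them to the TUR.

\begin{proof}
\emph{Step 1: passive memories.} We claim that
\begin{equation}
\Gamma+\Gamma^\T\succeq2E_2E_2^\T\quad\Longrightarrow\quad Q(\Gamma,E)\leq\slin . \label{eq:passive}
\end{equation}
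Note that $\|e^{-\Gamma t}\|\leq1$ and that $K$ is integrable. If the hypothesis is an equality, we apply Lemma~\ref{lem:identity} to $\Gamma+\delta I$ and let $\delta\to0$ by dominated convergence. In general, the excess damping can be imitated for an arbitrarily long time by finitely many undamped oscillators. This reduces the claim to the case of equality, as shown in Appendix~\ref{app:bath}.

\emph{Step 2: a bounded linear functional.} Let $\mathcal R$ be the space of $2m\times2m$ rational matrix functions with real coefficients that are bounded on ${\rm Re}\,p\geq0$. Its norm is the supremum of the operator norm on the imaginary axis. Each $\Phi\in\mathcal R$ has the form $\Phi(p)=\Phi(\infty)+\int_0^\infty e^{-pt}\phi(t)dt$. For $\lambda\geq1$ we define
\begin{equation}
\ell(\Phi):=\Phi(\infty):K(0)+\int_0^\infty\phi(t):K(t)\,dt,\qquad\ell_\lambda(\Phi):=\ell(\Lambda\Phi\Lambda),\qquad\Lambda:={\rm diag}(\lambda I_m,I_m).
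\end{equation}
By Eq.~(\ref{eq:K}), $K(t)=\int_\R e^{-i\omega t}\mu(d\omega)$ with a finite cross-spectral measure $\mu$. Thus $\ell(\Phi)=\int\Phi(i\omega):\mu(d\omega)$, and $\ell$ is continuous under bounded pointwise convergence at finite $\omega$. We claim that
\begin{equation}
\|\ell_\lambda\|\leq\ell_\lambda(I)+2\slin . \label{eq:norm}
\end{equation}

We use the bounded real lemma \cite{Anderson1973}: every $\Phi\in\mathcal R$ with $\|\Phi\|\leq1$ can be written as $\mathsf d+\mathsf c(p-\mathsf a)^{-1}\mathsf b$, with real matrices satisfying
\begin{equation}
\begin{pmatrix}\mathsf a+\mathsf a^\T+\mathsf c^\T\mathsf c&\mathsf b+\mathsf c^\T\mathsf d\\ \mathsf b^\T+\mathsf d^\T\mathsf c&\mathsf d^\T\mathsf d-I\end{pmatrix}\preceq0 .
\end{equation}
Suppose first that $\Phi(\infty)=\mathsf d=I$. The lower right block vanishes, which forces $\mathsf c=-\mathsf b^\T$. With $\Gamma=-\mathsf a$ and $H=\mathsf b/\sqrt2$, we have $\Phi=I-2H^\T(p+\Gamma)^{-1}H$ and $\Gamma+\Gamma^\T\succeq2HH^\T$. The matrices $H\Lambda$ and $H$ have the same second block, so that Eq.~(\ref{eq:passive}) gives
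\begin{equation}
\ell_\lambda(\Phi)-\ell_\lambda(I)=2Q(\Gamma,H\Lambda)\leq2\slin .
\end{equation}
For a general $\Phi$ with $\|\Phi\|<1$, the function $Z=(I+\Phi)(I-\Phi)^{-1}$ has a nonnegative Hermitian part on ${\rm Re}\,p\geq0$. Hence $\Phi_\epsilon:=I-2(I+Z+\epsilon pI)^{-1}$ belongs to $\mathcal R$, has norm at most one, and equals $I$ at infinity. It converges pointwise to $\Phi$ as $\epsilon\downarrow0$. This proves Eq.~(\ref{eq:norm}).

\emph{Step 3: a pair of drifts.} By the Hahn--Banach and Riesz theorems, there is a complex matrix measure $\rho$ on the circle $\R\cup\{\infty\}$ such that $\ell_\lambda(\Phi)={\rm Re}\int\Phi(i\omega):\rho(d\omega)$, and whose total variation in the trace norm is at most $\|\ell_\lambda\|$. We average $\rho(d\omega)$ with the complex conjugate of $\rho(-d\omega)$, after which the symbol Re can be omitted. Identifying $\rho$ with its density relative to its total variation, we form
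\begin{equation}
\Sigma_\lambda:=\begin{pmatrix}\Lambda^{-1}&0\\0&\Lambda^{-1}\end{pmatrix}
\begin{pmatrix}(\rho\rho^*)^{1/2}&\rho\\ \rho^*&(\rho^*\rho)^{1/2}\end{pmatrix}
\begin{pmatrix}\Lambda^{-1}&0\\0&\Lambda^{-1}\end{pmatrix}.
\end{equation}
The singular value decomposition shows that $\Sigma_\lambda$ is a positive semidefinite measure. Its upper right block represents $\ell$ on $\mathcal R$, and so has total mass $K(0)$. Regard the total mass of $\Sigma_\lambda$ as the Gram matrix of four $m$-tuples of vectors $(f_1,f_2,h_1,h_2)$. Equation~(\ref{eq:norm}) yields
\begin{equation}
\lambda^2\|f_1-h_1\|^2+\|f_2-h_2\|^2\leq2\|\ell_\lambda\|-2\ell_\lambda(I)\leq4\slin ,
\end{equation}
where squared norms are summed over each tuple. In particular, the total trace of $\Sigma_\lambda$ is at most $4\slin+2\tr K(0)$.

Let $\Sigma$ be a weak limit along a sequence $\lambda\to\infty$. It satisfies $f_1=h_1$ and $\|f_2-h_2\|^2\leq4\slin$, and its upper right block still represents $\ell$. This block has no atom at infinity, as we see by testing it with constant matrices times $p/(p+k)$ and letting $k\to\infty$. We may therefore delete the atom of $\Sigma$ at infinity without losing any of these properties. Testing with $1/(p+k)$ for $k>0$, and using the uniqueness of the Laplace transform, we find that the Fourier transform of the block is $K(t)$ for $t\geq0$.

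Now $\Sigma$ is the spectral measure of a real stationary process. We thus have a separable real Hilbert space, a strongly continuous orthogonal group $U_t$, and tuples $\mathsf f=(x,\beta)$ and $\mathsf h=(x,\beta^\dagger)$ such that
\begin{equation}
(U_t\mathsf f_i,\mathsf h_j)=K_{ij}(t)\quad(t\geq0),\qquad\|\beta-\beta^\dagger\|^2\leq4\slin .
\end{equation}

\emph{Step 4: a Markovian state.} Let $\mathcal P$ and $\mathcal F$ be the closed spans of $\{U_{-t}\mathsf h_j\}_{t\geq0}$ and $\{U_t\mathsf f_i\}_{t\geq0}$, respectively. Put $\mathcal N:=\mathcal P\cap\mathcal F^\perp$ and $\mathcal K:=\mathcal P\ominus\mathcal N$, and let $\Pi$ be the projection onto $\mathcal K$. For $v\in\mathcal F$ and $u\in\mathcal P$ we have $u-\Pi u\in\mathcal N$, and hence
\begin{equation}
(\Pi v,\Pi u)=(v,u). \label{eq:pairing}
\end{equation}
Moreover, $\Pi\mathcal P=\mathcal K$. The space $\Pi\mathcal F$ is dense in $\mathcal K$, because a vector of $\mathcal K$ orthogonal to it lies in $\mathcal N$.

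Both $\mathcal P$ and $\mathcal N$ are invariant under $U_{-t}$ for $t\geq0$. Thus $S_t^\dagger\Pi u:=\Pi U_{-t}u$ defines a strongly continuous contraction semigroup on $\mathcal K$. By Eq.~(\ref{eq:pairing}), its adjoint satisfies $S_t\Pi v=\Pi U_tv$. Let $\mathcal L$ be the generator of $S_t$. The components of $x$ lie in $\mathcal P\cap\mathcal F\subset\mathcal K$, and $(S_tx_i,x_j)=C_{ij}(t)$.

The second block row of $K$ is the derivative of the first. Hence $S_tx-x-\int_0^tS_r\Pi\beta\,dr$ is orthogonal to every $\Pi U_{-r}\mathsf h_j$, and vanishes. This means $\mathcal Lx=\Pi\beta$. The same argument for the block columns gives $\mathcal L^\dagger x=\Pi\beta^\dagger$. The projection does not increase the norms of $\beta$ and $\beta^\dagger$, and preserves their inner products by Eq.~(\ref{eq:pairing}). Therefore
\begin{equation}
\tfrac14\|\mathcal Lx-\mathcal L^\dagger x\|^2\leq\tfrac14\|\beta-\beta^\dagger\|^2\leq\slin .
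\end{equation}
By Appendix~\ref{app:gauss}, the Gaussian process with covariance $S_t$ is a Langevin model with $\dim\mathcal K$ variables, $B=I$, correlation function $C$, and $\sigma_X$ equal to the left-hand side. This proves Eq.~(\ref{eq:duality}).

Finally, $\dim\mathcal K$ is the rank of the pairing (\ref{eq:pairing}), that is, of the kernel $K_{ij}(t+r)=\langle(T_tf_i)(T_r^\dagger h_j)\rangle$. For a linear Langevin equation with $N$ variables, all these functions are linear in the state, so that the rank is at most $N$.
\end{proof}

\subsection{Condition for detecting dissipation}

For a single coordinate, we can decide exactly when the optimal bound vanishes. The function $\zeta$ in Eq.~(\ref{eq:onepole}) is the frequency-dependent friction that passive microrheology \cite{Mason1995} would infer on the assumption of equilibrium, in units of the bare friction of the probe.

\begin{theorem}\label{thm:criterion}
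Under the assumptions of Theorem~\ref{thm:optimal} with $m=1$, $\slin=0$ if and only if $\zeta$ is analytic and ${\rm Re}\,\zeta(p)\geq1$ on ${\rm Re}\,p>0$. In that case, $C$ is also the correlation function of a probe in equilibrium with a bath of harmonic oscillators.
\end{theorem}

\begin{proof}
If $\slin=0$, Step 4 gives $\mathcal Lx=\mathcal L^\dagger x=:b$ with $(x,b)=-1$. We write $b=-x/C_0+b_\perp$ with $b_\perp\perp x$. The Cauchy--Schwarz inequality for the nonnegative form $-\frac12[(\mathcal Lu,v)+(u,\mathcal Lv)]$, with $v=x$, gives $(u,b)^2\leq-(u,\mathcal Lu)$. Thus $\mathcal L_0:=\mathcal L+b\,(b,\cdot)$ generates a contraction semigroup, and $\mathcal L_0x=\mathcal L_0^\dagger x=0$. It follows that
\begin{equation}
Z(p):=\left(b,(p-\mathcal L_0)^{-1}b\right)=\frac1{C_0p}+Z_\perp(p),\qquad Z_\perp(p):=\left(b_\perp,(p-\mathcal L_0)^{-1}b_\perp\right),
\end{equation}
with ${\rm Re}\,Z_\perp\geq0$. Since $C''(t)=(S_tb,b)$, the formula for a rank-one perturbation gives
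\begin{equation}
p^2\hat C-pC_0+1=\left(b,(p-\mathcal L)^{-1}b\right)=\frac Z{1+Z}. \label{eq:rankone}
\end{equation}
This rearranges to $\zeta=1+Z_\perp$, which proves the necessity.

Conversely, suppose that $\zeta-1$ is analytic with a nonnegative real part. It is real for real $p$, and $p[\zeta(p)-1]\to C''(0)-1/C_0$ as $p\to+\infty$. By the Herglotz representation, $\zeta(p)-1=\int(p+i\omega)^{-1}\chi(d\omega)$ with a finite, positive and symmetric measure $\chi$. Consider the real space of $u\in L^2(\chi)$ with $u(-\omega)=\overline{u(\omega)}$. Let $\mathcal L_0$ be multiplication by $-i\omega$, and let $b_\perp=1$. We adjoin an orthogonal vector $x$ with $\|x\|^2=C_0$ and $\mathcal L_0x=0$, and put $b=-x/C_0+b_\perp$ and $\mathcal L=\mathcal L_0-b\,(b,\cdot)$.

Then $\mathcal Lx=\mathcal L^\dagger x=b$, so that the associated Gaussian model has $\sigma_X=0$. By Eq.~(\ref{eq:rankone}) its correlation function is $C$, and hence $\slin=0$. Complex conjugation of $u$ reverses the momenta of the oscillators. It fixes $x$ and $b$ and transforms $\mathcal L$ into $\mathcal L^\dagger$, so that the model satisfies detailed balance.
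\end{proof}

For a scalar Gaussian signal satisfying these assumptions, there are thus only two possibilities. Either a finite linear memory certifies dissipation, or an equilibrium system produces exactly the same statistics.

\section{Analytical examples}
\label{sec:examples}

We consider bead chains and a hopping model of the types studied in Refs.~\cite{Li2019,Otsubo2020}, now under partial observation. In each case the observed process is time-reversible. Its irreversibility and the TUR without memory therefore both give zero.

\subsection{$N$-beads model}

The displacements obey $\dot s_i=s_{i-1}-2s_i+s_{i+1}+\sqrt{2T_i}\,\xi_i$, with fixed ends and independent unit white noises. We observe the first bead and set its temperature to $T_1=1$.

For two beads with $T_2=r$, the Lyapunov equation gives $C_0=(7+r)/12$ and $C''(0)=(9-r)/4$. We find
\begin{equation}
\slin=\max(\theta,0),\qquad\theta:=\frac1{C_0}-C''(0)=\frac{(r-5)(r+3)}{4(r+7)}.
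\end{equation}
The lower bound is the limit $\gamma\to\infty$ of Eq.~(\ref{eq:onepole}). For the upper bound, put $k=1/C_0$ and consider two variables with unit covariance matrix and drift matrix
\begin{equation}
\begin{pmatrix}-k&a\\ a'&k-4\end{pmatrix},\qquad aa'=-k\theta,\quad|a|=|a'| .
\end{equation}
Let $x$ be $\sqrt{C_0}$ times the first variable. The eigenvalues are $-1$ and $-3$, as in the original model, and $C(0)$ and $C'(0)$ also agree. Thus $C$ is reproduced. For $\theta\leq0$ the matrix is symmetric, and the model is in equilibrium. For $\theta>0$ its symmetric part is negative definite, and $\sigma_X=C_0a^2=\theta$.

Dissipation can therefore be certified from one bead if and only if the hidden bead is more than five times as hot. At $r=10$, the best possible bound is $65/68\approx0.96$, while the true values are $\sigma_X\approx1.43$ and $\sigma=2.025$.

With three beads, a fast memory is no longer sufficient. For the temperatures $(1,1,57)$, the first row of the covariance matrix is $(9/4,\,7/2,\,15/4)$. This gives $C_0=9/4$, $C''(0)=1$ and $\hat C(1)=43/28$. The right-hand side of Eq.~(\ref{eq:fast}) is $-5/9$, so that the bound of Ref.~\cite{Baiesi2026} is trivial. In contrast, Eq.~(\ref{eq:onepole}) at $\gamma=1$ gives $\sigma_X\geq2/43$.

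\subsection{One-dimensional hopping model}

A particle hops on a ring of four sites, with rates $(1+v)/2$ forward and $(1-v)/2$ backward, where $0<|v|<1$. We observe the function $x=(1,1,-1,-1)$ of the site. A reflection of the ring preserves $x$ and reverses $v$, which shows that the signal is time-reversible. We take $g=\gamma(x-z)$ and $d=z(x-x')/2$.

Let $y=(1,-1,-1,1)$. The generator satisfies $Lx=-x+vy$, $Ly=-y-vx$ and $L(xy)=-2xy$, and observed jumps occur at the rate $(1-vxy)/2$. The stationary moment equations give
\begin{equation}
\av{z^2}=\av{xz}=\frac{\gamma(1+\gamma)}{(1+\gamma)^2+v^2},\qquad\av{yz}=-\frac{v\av{xz}}{1+\gamma},\qquad\av{xyz^2}=\frac{\gamma\av{yz}}{1+\gamma}.
\end{equation}
Theorem~\ref{thm:jump} then yields
\begin{equation}
\sigma_X\geq\frac{(\av{xz}-v\av{yz})^2}{\av{z^2}-v\av{xyz^2}}-\gamma=v^2\gamma+O(\gamma^2).
\end{equation}
A sufficiently slow moving average thus detects every nonzero bias. Waiting-time methods \cite{Skinner2021} also apply to such signals, whereas here only the mean and the variance of one current are used.

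\section{Conclusions}
\label{sec:conclusions}

We have extended the short-time TUR to currents that depend on the observed past through a contracting memory. The only correction is the contraction rate of the memory, and the result bounds the partial entropy production rate for both Markov jump processes and Langevin dynamics. For a constant diffusion matrix and integrable correlations, linear memories give the best bound that the correlation function allows, as expressed by Eq.~(\ref{eq:duality}). The minimization over unknown environments is thereby replaced with a maximization over filters applied to the data.

The optimality theorem concerns $\sigma_X$. The total rate $\sigma$ is generally larger, and further assumptions on the hidden variables may give stronger bounds on it. We have not determined whether nonlinear memories are optimal for non-Gaussian signals or for jump processes. Our results also concern exact averages, and the statistical error of learning a memory from a finite trajectory remains to be analyzed.

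\appendix

\section{Details of the uncertainty relation}
\label{app:info}

We first prove Lemma~\ref{lem:info}. Let $\omega_k$ be the path of $s$ on $[(k-1)\tau,k\tau]$, and let $\Psi_k$ be the flow of Eq.~(\ref{eq:memory}) over this interval. It is a $C^1$ diffeomorphism determined by $\omega_k$, with Lipschitz constant at most $e^{-c\tau}$. By Liouville's formula, $\ln\det\nabla\Psi_k$ is bounded and $\av{\ln\det\nabla\Psi_1(z_0)}=-\kappa\tau$.

Let $\eta_k$ be independent standard Gaussian vectors, independent of $s$. Let $z^\epsilon_k$ be the stationary solution of $z_k^\epsilon=\Psi_k(z_{k-1}^\epsilon)+\epsilon\eta_k$. Contraction gives
\begin{equation}
|z_k^\epsilon-z_{k\tau}|\leq\epsilon\sum_{l\geq0}e^{-c\tau l}|\eta_{k-l}| . \label{eq:close}
\end{equation}
Denote the differential entropy by $\mathcal H$. The number $\mathcal H(z_0^\epsilon|s_0)=\mathcal H(z_1^\epsilon|s_\tau)$ is finite, since it is at least $\mathcal H(\epsilon\eta_0)$ and $z_0^\epsilon$ is square integrable. Adding independent noise does not lower the entropy, so that
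\begin{equation}
\mathcal H(z_1^\epsilon|\omega_1)\geq\mathcal H\big(\Psi_1(z_0^\epsilon)\big|\omega_1\big)=\mathcal H(z_0^\epsilon|\omega_1)+\av{\ln\det\nabla\Psi_1(z_0^\epsilon)}.
\end{equation}
The Markov property gives $\mathcal H(z_0^\epsilon|\omega_1)=\mathcal H(z_0^\epsilon|s_0)$. Therefore
\begin{equation}
I(z_1^\epsilon;\omega_1|s_\tau)=\mathcal H(z_1^\epsilon|s_\tau)-\mathcal H(z_1^\epsilon|\omega_1)\leq-\av{\ln\det\nabla\Psi_1(z_0^\epsilon)},
\end{equation}
and the right-hand side tends to $\kappa\tau$ as $\epsilon\to0$ by dominated convergence.

Let $(z',z'^\epsilon)$ be a copy of $(z_\tau,z_1^\epsilon)$ that is conditionally independent of $\omega_1$ given $s_\tau$. The left-hand side is the relative entropy between the laws of $(\omega_1,z_1^\epsilon)$ and $(\omega_1,z'^\epsilon)$. By Eq.~(\ref{eq:close}), these laws converge weakly to those of $(\omega_1,z_\tau)$ and $(\omega_1,z')$. The joint lower semicontinuity of the relative entropy proves Eq.~(\ref{eq:info}). The inequality $\int Fd\mu\leq\KL(\mu\|\mu')+\ln\int e^Fd\mu'$ then gives Eq.~(\ref{eq:DV}); see Ref.~\cite{Dupuis1997} for both facts. The same proof applies to the sampled memory in Eq.~(\ref{eq:sampled}), with $\omega_k=(s_{k-1},s_k)$, $\Psi_k=\Psi(\cdot,x_k)$ and the absolute value of the determinant.

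We next verify Eq.~(\ref{eq:symmetric}). Put $\Delta x=x_\tau-x_0$ and $d_\tau=d(x_\tau,z_\tau)$. By stationarity,
\begin{equation}
\av{d_0\cdot(x_\tau-x_{-\tau})}=2\av{d_0\cdot\Delta x}+\av{(d_\tau-d_0)\cdot\Delta x}.
\end{equation}
The first term is $2\tau\av{d\cdot b}+o(\tau)$. Both $z_\tau-z_0$ and $\Delta x-M_\tau$ are $O(\tau)$ in $L^2$, and $\av{|M_\tau|^4}=O(\tau^2)$ because $B$ is bounded. Since the derivatives of $d$ are bounded and continuous, $d_\tau-d_0=(\nabla_xd)M_\tau+o(\sqrt\tau)$ in $L^2$. The second term is thus $2\tau\av{\tr(B\nabla_xd)}+o(\tau)$, in agreement with Eq.~(\ref{eq:moments}).

\section{Details of the oscillator approximation}
\label{app:bath}

We complete the proof of Eq.~(\ref{eq:passive}). Write $\Gamma=\Gamma_0+R^2$, where $R$ is symmetric and $\Gamma_0+\Gamma_0^\T=2E_2E_2^\T$. Fix $t_*>0$ and an integer $J$. For $l=0,\dots,J-1$, put
\begin{equation}
\omega_l=\frac{(2l+1)\pi}{t_*},\qquad\Omega_l=\omega_l\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix},\qquad W_l=\frac2{\sqrt{t_*}}\begin{pmatrix}R\\0\end{pmatrix}.
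\end{equation}
Let $\Omega$ be the direct sum of the $\Omega_l$, and let $W$ be the column of the $W_l$. The matrices
\begin{equation}
\Gamma'=\begin{pmatrix}\Gamma_0&W^\T\\-W&\Omega\end{pmatrix},\qquad E'=\begin{pmatrix}E\\0\end{pmatrix}
\end{equation}
satisfy $\Gamma'+\Gamma'^\T=2E_2'E_2'^\T$. Let $Y(t)$ be the upper left block of $e^{-\Gamma't}$. Then $\|Y\|\leq1$, and the case of equality gives
\begin{equation}
-\int_0^\infty\left(E^\T Y(t)E\right):K(t)\,dt=Q(\Gamma',E')\leq\slin . \label{eq:bath}
\end{equation}
Eliminating the oscillators and integrating once, we find
\begin{equation}
Y(t)=I-\int_0^t\left[\Gamma_0+k_J(t-r)R^2\right]Y(r)dr,\qquad k_J(t)=\frac4\pi\sum_{l=0}^{J-1}\frac{\sin\omega_lt}{2l+1}.
\end{equation}
The function $k_J$ is a partial Fourier sum of a square wave, so that $k_J\to1$ in $L^2(0,t_*)$. Gronwall's inequality gives, for $t\leq t_*$,
\begin{equation}
\|Y(t)-e^{-\Gamma t}\|\leq\|R\|^2e^{\|\Gamma\|t_*}\int_0^{t_*}|k_J(r)-1|dr\longrightarrow0\qquad(J\to\infty).
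\end{equation}
The contributions of $t>t_*$ to Eq.~(\ref{eq:bath}) and to $Q(\Gamma,E)$ are at most a constant times $\int_{t_*}^\infty\|K\|dt$, uniformly in $J$. Letting $J\to\infty$ and then $t_*\to\infty$ proves $Q(\Gamma,E)\leq\slin$.

\section{Details of the Gaussian model}
\label{app:gauss}

Let $S_t$ be a strongly continuous contraction semigroup, with generator $\mathcal L$, on a separable real Hilbert space $\mathcal K$. Suppose that $x_1,\dots,x_m$ lie in the domains of both $\mathcal L$ and $\mathcal L^\dagger$, and that $(\mathcal Lx_i,x_j)+(x_i,\mathcal Lx_j)=-2\delta_{ij}$. Define a centered Gaussian family $X_t(u)$, linear in $u\in\mathcal K$, by
\begin{equation}
\av{X_t(u)X_r(v)}=(S_{t-r}u,v)\qquad(t\geq r).
\end{equation}
This is a valid covariance. On any finite set of times it is realized by the recursion $X_t(u)=X_r(S_{t-r}u)+\eta(u)$, with independent Gaussian innovations $\eta$ of covariance $I-S_{t-r}^\dagger S_{t-r}\succeq0$. The family is stationary and Markov, and $X_0$ determines the conditional means of $X_t(u)$ and $X_{-t}(u)$ as $X_0(S_tu)$ and $X_0(S_t^\dagger u)$.

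For $u$ in the domain of $\mathcal L$, the process $X_t(u)-X_0(u)-\int_0^tX_r(\mathcal Lu)dr$ is a Gaussian martingale with stationary increments and variance $-2(u,\mathcal Lu)t$. It is therefore a Brownian motion, and has a continuous version. Choose an orthonormal basis $\{u_k\}$ in the domain of $\mathcal L$ whose first $m$ elements span the $x_i$. Then $s_t=(X_t(u_k))_k$ is a continuous stationary Markov process in a finite or countable product of real lines, and each $X_t(u)$ is a measurable function of $s_t$.

The observed coordinates $X_t(x_i)$ satisfy the forward part of Eq.~(\ref{eq:model}) with $b=X(\mathcal Lx)$ and $B=I$. The same argument in reversed time gives the backward part with $b^\dagger=X(\mathcal L^\dagger x)$. Hence $\sigma_X=\frac14\|\mathcal Lx-\mathcal L^\dagger x\|^2$. If $\mathcal K$ is finite-dimensional, $s_t$ obeys a linear Langevin equation with diffusion matrix $-(\mathcal L+\mathcal L^\dagger)/2$. Subtracting a suitable linear function of the observed coordinates from the hidden ones makes their noises independent, so that the model can be taken to be bipartite.

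\end{document}
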